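# How Much Future Data Do $k$ Moments Determine? The Sufficiency Boundary for a Reused Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic update makes a learner's data-collection policy random. Suppose two update laws give the policy's probability vector the same moments through order $k$, and the policy is then frozen and used to draw $m$ examples. We determine how different the resulting data can be, in the worst case over policy laws. With $d$ example types, the first budget at which the total variation distance can reach $1/2$ is $\Theta(k+k^2/d)$. For $k<m\le k^2/(4d)$, the largest distance is $\exp(-\Theta(k^2/m))$. Above a constant multiple of $k+k^2/d$, it is $1-(1+d^2/k^2)^{-\Theta(m)}$, and one SGD step on two finite datasets attains this rate. All constants are absolute. A boundary of the same order holds for exchangeable populations of which at most half is observed. It also holds for adaptive queries to a frozen tabular policy, with $d$ replaced by the number of free probabilities. The main tool is an exact identity for the squared harmonic extensions of square-root likelihoods.

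## 1 Introduction

How long can a difference between two learning rules stay hidden in the data they collect? Anonymous (2027) constructs two training sets whose gradients have equal mean and covariance. One SGD step produces a random policy over three example types. Two examples drawn from that policy have the same law under both training sets. With a third example, the probabilities of covering all types differ by $9/160$.

This example locates the budget at which exact equality ends. It leaves open when the difference can become large. Theorem 2 of the same paper shows that no fixed moment order answers every future question, but gives no rate relating the order to the horizon. For a reused policy, we ask for the best possible relation between the moment order and the data budget.

The answer depends on the number $d$ of example types. Work on secret sharing puts the boundary near $k^2$ for two types (Bogdanov et al., 2019). For general $d$, coupling the two random policies by classical approximation theory protects about $k^2/d^2$ examples. We show that the correct order is $k+k^2/d$. Our contributions are the following.

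1. **The data-budget boundary has order $k+k^2/d$.** For exactly matched policy moments and a frozen policy, we find the boundary and the exponential rates on both sides of it, up to absolute constants (Section 2).

2. **A random walk bounds every downstream learner at once.** An exact identity reduces the upper bound to a Chernoff bound for a walk on the integers. Constructions that SGD can realize show that the resulting budget has the optimal order (Sections 2.1 and 2.2).

3. **The boundary persists under other sampling rules.** We treat adaptive queries and sampling without replacement. We also show that a single additional example needs $\Omega(k^2)$ types to give advantage $1/2$ (Section 3).

## 2 How many examples does a moment summary predict?

**What does the learner observe?** A policy is a point $p$ of the simplex $\Delta_d$ of distributions on $[d]$, with $d\ge2$. Training produces $p$ with law $\mu$. The learner then draws $m$ examples independently from this one realized policy, so its data have law
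$$P_\mu^m=\int p^{\otimes m}\,\mu(dp).$$

**What is matched?** Write $\mu\equiv_k\nu$ if the two laws agree on all polynomials in $p$ of total degree at most $k$. Since $\sum_i p_i=1$, this is equivalent to $P_\mu^k=P_\nu^k$. Matching update moments implies this condition when the policy is affine in the update. We make no such claim for a softmax parameterization.

**How much can the data disagree?** Define the *evidence ambiguity*
$$A(k,m,d)=\sup_{\mu\equiv_k\nu}\operatorname{TV}(P_\mu^m,P_\nu^m).$$
This is the largest possible gap in expected $[0,1]$-valued loss for a common downstream learner that sees only the examples. It vanishes for $m\le k$ and is nondecreasing in $m$ and $d$.

**Theorem 1 (Data-budget boundary).** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge1$ and $d\ge2$.*

*(a) If $k<m\le k^2/(4d)$, then*
$$e^{-4k^2/m}\le A(k,m,d)\le e^{-k^2/(8m)}.$$

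*(b) If $m\ge C(k+k^2/d)$, then*
$$(1+d^2/k^2)^{-Cm}\le 1-A(k,m,d)\le(1+d^2/k^2)^{-cm}.$$

*In particular, the least $m$ with $A(k,m,d)\ge1/2$ is $\Theta(k+k^2/d)$.*

For $d\le k/4$, multiplying the budget by an absolute constant takes the ambiguity from at most $e^{-d/2}$ to at least $1-e^{-d}$.

The theorem can also be read as a statement about the resolution that a given budget requires.

**Corollary 1 (Required moment order).** *For $m\ge1$, $d\ge2$ and $0<\varepsilon\le1/2$, the least $k$ with $A(k,m,d)\le\varepsilon$ is*
$$\Theta\Big(\min\Big\{m,\ \sqrt{m\,(d+\log(1/\varepsilon))}\Big\}\Big).$$
*It is at most $\sqrt{m(d-1)}+\sqrt{2m\log(1/\varepsilon)}$.*

A test $F:[d]^m\to[-1,1]$ has backward observable $p\mapsto\mathbb E_{p^{\otimes m}}F$. These functions are exactly the degree-$m$ Bernstein polynomials on $\Delta_d$ with coefficients in $[-1,1]$. By moment duality (Anonymous, 2027, Theorem 1), $A(k,m,d)$ is their largest uniform distance from the polynomials of degree at most $k$. Corollary 1 therefore also gives their worst-case approximate degree in every dimension.

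### 2.1 From moments to a random walk

Why should $k$ moments control many more than $k$ examples? The vector $\sqrt p$ lies on the unit sphere, and the square roots of the likelihoods form the tensor $\sqrt p^{\,\otimes m}$. Although this tensor has degree $m$, most of its squared norm lies in spherical harmonics of degree $O(\sqrt{md})$.

The weights of the degrees are given by a walk. Let $L_0=0$. From $\ell$, the walk moves to $\ell+1$ with probability $u_\ell$ and otherwise to $\ell-1$, where
$$u_0=1,\qquad u_\ell=\frac{\ell+d-2}{2\ell+d-2}\quad(\ell\ge1).$$
Let $G_\ell$ be the degree-$\ell$ Gegenbauer polynomial of the sphere $\mathbb S^{d-1}$, normalized by $G_\ell(1)=1$. For a word $a\in[d]^m$, write $p^a=p_{a_1}\cdots p_{a_m}$.

**Lemma 1 (Harmonic likelihood identity).** *There are real polynomials $Q_a$ in $d$ variables, of degree at most $m$, such that for all $z\in\mathbb C$ and all $p\in\mathbb C^d$ with $\sum_i p_i=1$,*
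$$Q_a(p)=p^a,\qquad \sum_{a\in[d]^m}|Q_a(zp)|=\mathbb E\big[|z|^{L_m}G_{L_m}(\|p\|_1)\big].\tag{1}$$
*For $p\in\Delta_d$, the sum equals $\mathbb E|z|^{L_m}$.*

The lemma extends all $d^m$ likelihoods off the simplex, with a total modulus that is the same for every policy. Under moment matching, the difference between the two averaged extensions vanishes to order $k+1$ at $z=0$. The maximum principle then bounds this difference at $z=1$.

**Theorem 2 (Random-walk bound).** *Let $\kappa>0$ solve $\kappa(\kappa+d-2)=m(d-1)$, so that $\kappa\le\sqrt{m(d-1)}$. For all $k,m\ge1$ and $d\ge2$,*
$$A(k,m,d)\le\inf_{R\ge1}\frac{\mathbb E R^{L_m}}{R^{k+1}}\le\exp\Big(-\frac{(k+1-\kappa)_+^2}{2m}\Big).\tag{2}$$

Appendix A proves both statements.

### 2.2 No larger order of budget is safe

Can moment-matched laws separate as early as Theorem 2 permits? We take a packing of policies with more points than there are moment constraints. A linear dependence splits it into two moment-matched laws with disjoint supports. The data then reveal which support the policy came from.

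**Proposition 1 (Separating laws).** *Let $k\ge1$.*

*(i) For $m>k$, we have $A(k,m,2)\ge e^{-(k+1)^2/m}$.*

*(ii) For each integer $1\le B\le k$, there are $\mu\equiv_k\nu$ on $\Delta_{2B}$ such that*
$$1-\operatorname{TV}(P_\mu^m,P_\nu^m)\le\exp\Big(-\frac{mB^2}{2116k^2}\Big)\quad\text{for all }m\ge\frac{5290k^2}{B}.$$

*(iii) For each integer $s\ge10$, there are $\mu\equiv_k\nu$ on $\Delta_{s^4k}$ such that $1-\operatorname{TV}(P_\mu^m,P_\nu^m)\le s^{-m/2}$ for all $m\ge10k$.*

*The laws in (ii) and (iii) have finitely many atoms, with rational locations and weights.*

**Can SGD produce these laws?** Take the loss $\frac12\|p-z\|^2$, an initial policy $p_0$, and a step size $\eta\in(0,1]$. For each atom $q$ in (ii) or (iii), include the record $z=(q-(1-\eta)p_0)/\eta$ with multiplicity proportional to its weight. The two finite datasets have equal gradient moments through order $k$ at every state. For $k\ge2$, they also have the same objective. One SGD step produces the policy laws $\mu$ and $\nu$.

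**Could a better construction separate faster?** The next bound limits any improvement to a constant in the exponent.

**Proposition 2 (Unavoidable overlap).** *For all $k,m\ge1$ and $d\ge2$,*
$$1-A(k,m,d)\ge\frac12\max\Big\{\frac{k}{k+d},\ 1-\frac{24d^2}{k^2}\Big\}^{2m}.$$

For $d\le k$, its proof couples the policies at Hellinger distance $O(d/k)$. The packing in (ii), with $B=\lfloor d/2\rfloor$, shows that this order of distance is optimal. Any two policies in that packing can be told apart with $O(k^2/d^2)$ examples, whereas the two mixtures require $\Omega(k^2/d)$. Comparing coupled policies one pair at a time therefore misses the boundary by a factor of order $d$.

Appendix B gives the constructions. Appendix C proves Proposition 2 and completes Theorem 1 and Corollary 1.

## 3 Further sufficiency boundaries

**When only one example is added.** The construction of Anonymous (2027) separates at $m=k+1$. How large can such a separation be?

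**Proposition 3 (One additional example).** *For all $k\ge1$ and $d\ge2$,*
$$1-\frac{k(k+1)}{\sqrt d}\le A(k,k+1,d)\le\prod_{\ell=1}^k\frac{\ell+d-2}{2\ell+d-2}\le\exp\Big(-\frac{k(k+1)}{2(2k+d)}\Big).$$

With three types and matched mean and covariance, no event on three examples can have a probability gap above $2/5$. In general, a gap of $1/2$ requires $\Omega(k^2)$ types, and $O(k^4)$ types suffice. We do not close this gap. The proof is in Appendix B.

**When the learner chooses its queries.** Let a frozen policy specify a distribution $p_s\in\Delta_d$ in each of $S$ contexts. It has $D=S(d-1)$ free probabilities. A protocol makes $m$ queries. It chooses each context $s$ by a randomized function of the past and receives a fresh draw from $p_s$.

Let $A_S(k,m,d)$ be the largest total variation distance between transcripts. The supremum is over protocols and over pairs of policy laws with equal joint moments through total degree $k$.

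**Theorem 3 (Adaptive boundary).** *Let $k,m,S\ge1$ and $d\ge2$. Then $A_S(k,m,d)=0$ for $m\le k$, and*
$$A_S(k,m,d)\le e^{-k^2/(32m)}\qquad\text{for }m\le k^2/(64D).$$
*For $m\ge10580(k+k^2/D)$, a nonadaptive protocol gives $A_S(k,m,d)\ge1-e^{-\min\{k,D\}}$.*

The boundary is therefore $\Theta(k+k^2/D)$. The upper bound covers $m$ steps of a frozen tabular policy in any common environment, since the environment can be made part of the protocol.

**When examples are drawn without replacement.** A randomly ordered minibatch is exchangeable, but it need not be a mixture of independent samples. The complex case of Lemma 1 handles such laws.

**Theorem 4 (Finite populations).** *Let two exchangeable laws on $[d]^n$ have the same $k$-coordinate marginals, and let $k<m\le n-4$. With $\kappa$ as in Theorem 2, their $m$-coordinate marginals have total variation distance at most*
$$\Big(\frac{10n}{n-m}\Big)^{d/2}\exp\Big(-\frac{(k+1-\kappa)_+^2}{4}\Big(\frac1m-\frac1n\Big)\Big).$$
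*In particular, the distance is at most $e^{-k^2/(12m)}$ whenever $m\le\min\{n/2,\ k^2/(100d)\}$.*

The laws $P_\mu^n$ from Proposition 1 are exchangeable, so the scale $k+k^2/d$ is optimal here too when $m\le n/2$. Appendix D proves Theorems 3 and 4.

## 4 Related work

The reused-policy model and the question of a future data budget come from Anonymous (2027). That paper identifies ambiguity with an approximation error and gives an example with $(k,m,d)=(2,3,3)$. We estimate the worst-case error as all three parameters vary.

The closest quantitative results concern symmetric distributions on bits. Bogdanov et al. (2019) prove the bound $O(m^{3/2})e^{-k^2/(1156m)}$ for $m\le n/64$, with a nearly matching construction. Huang and Viola (2019) obtain related bounds. Williamson (2021; 2026) treats larger marginals and approximate matching through discrete orthogonal polynomials. The rate $k^2/m$ for two types is due to this line of work, and our contribution is the dependence on the alphabet. The proof of Bogdanov et al. also uses a generating function. It treats each count of ones separately, whereas $d$ types have $\binom{m+d-1}{d-1}$ count vectors. Identity (1) sums over all outcomes without loss.

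Random-walk expansions of $t^m$ in Chebyshev polynomials appear in Sachdeva and Vishnoi (2013), building on Newman and Rivlin (1976). The Gegenbauer walk is also classical (Gallardo, 1984). We apply the expansion to square-root likelihoods and return to the simplex by squaring. The kernel in Proposition 2 follows the Jackson theorem of Newman and Shapiro (1964). Our constructions combine Chebyshev alternation, Radon partitions, greedy packings and the Bhattacharyya bound. The lower bound in Proposition 3 is a form of Shamir's (1979) secret sharing.

Li et al. (2015) learn mixing laws on the simplex from grouped samples, with error measured in transportation distance. Sample amplification asks for an algorithm that turns $k$ examples into a convincing larger sample (Axelrod et al., 2020). We ask how accurately the exact law of $k$ examples determines the law of a larger sample.

## 5 Conclusion: the policy's dimension sets the data budget

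For a frozen policy over $d$ types, $k$ exact moments approximately determine the law of every downstream outcome up to a budget of order $k+k^2/d$. Beyond a constant multiple of that budget, two finite training sets with matched gradient moments can produce almost disjoint data laws. The leading constant of the boundary remains open, as does the number of types needed to separate with one additional example.

## Appendix A. The harmonic bound

We use the following standard facts (Szegő, 1975; Atkinson and Han, 2012). For $d=2$, $G_\ell$ is the Chebyshev polynomial $T_\ell$.

- **(F1)** The polynomial $G_\ell$ has the parity of $\ell$. The $G_\ell$ are orthogonal under the law of one coordinate of a uniform point on $\mathbb S^{d-1}$, and $tG_\ell=u_\ell G_{\ell+1}+(1-u_\ell)G_{\ell-1}$.
- **(F2)** A homogeneous polynomial of degree $m$ has a unique expansion $\sum_\ell(x\cdot x)^{(m-\ell)/2}h_\ell(x)$. Here $h_\ell$ is harmonic and homogeneous of degree $\ell\le m$, with $\ell\equiv m\pmod2$. Harmonics of different degrees are orthogonal on the sphere.
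- **(F3)** On the sphere, $G_\ell(x\cdot y)$ is a spherical harmonic of degree $\ell$ in each variable.
- **(F4)** The function $G_\ell(\cos\theta)$ is a convex combination of the functions $\cos j\theta$, $0\le j\le\ell$.

### A.1 Proof of Lemma 1

Let $w_\ell=\mathbb P(L_m=\ell)$. Applying (F1) $m$ times gives $t^m=\sum_\ell w_\ell G_\ell(t)$.

Let $h_{\ell,a}$ be the harmonic components of the monomial $x^a$ in (F2). For real unit vectors $x,y$,
$$\sum_a x^ay^a=(x\cdot y)^m=\sum_\ell w_\ell G_\ell(x\cdot y).$$
Project onto harmonic degree $\ell$ in $x$ and degree $\ell'$ in $y$. By (F3),
$$\sum_a h_{\ell,a}(x)h_{\ell',a}(y)=\mathbf 1\{\ell=\ell'\}\,w_\ell G_\ell(x\cdot y).\tag{3}$$
By the parity of $G_\ell$, the homogeneous extension of the right side is a polynomial in $x\cdot y$, $x\cdot x$ and $y\cdot y$. Hence (3) also holds for complex $x,y$ with $x\cdot x=y\cdot y=1$, where the dot product is bilinear.

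Put $H_a=\sum_\ell h_{\ell,a}$. Changing the sign of one coordinate multiplies $x^a$ by a sign. By uniqueness in (F2), it multiplies every $h_{\ell,a}$ by that same sign. Thus $H_a^2$ is even in every coordinate, and
$$H_a(x)^2=Q_a(x_1^2,\dots,x_d^2)$$
defines a real polynomial $Q_a$ of degree at most $m$.

Given $p$ and $z$, choose $x_i^2=p_i$ and $\zeta^2=z$. Since $x\cdot x=1$, we have $H_a(x)=x^a$, and so $Q_a(p)=p^a$. Now apply (3) with $y=\bar x$, noting that $x\cdot\bar x=\|p\|_1$:
$$\sum_a|Q_a(zp)|=\sum_a\Big|\sum_\ell\zeta^\ell h_{\ell,a}(x)\Big|^2=\sum_\ell w_\ell|z|^\ell G_\ell(\|p\|_1).\qquad\square$$

### A.2 Proof of Theorem 2

Fix $\mu\equiv_k\nu$ and $F:[d]^m\to[-1,1]$. Define
$$f_z(p)=\sum_aF(a)Q_a(zp),\qquad g(z)=\frac12\int f_z\,d(\mu-\nu).\tag{4}$$
The coefficient of $z^j$ in $f_z$ is homogeneous of degree $j$ in $p$. Therefore $g(z)/z^{k+1}$ is a polynomial. On $|z|=R\ge1$, Lemma 1 gives $|g(z)|\le\mathbb ER^{L_m}$. The maximum principle yields
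$$|g(1)|\le R^{-(k+1)}\,\mathbb ER^{L_m}.$$
The supremum of $g(1)$ over $F$ is $\operatorname{TV}(P_\mu^m,P_\nu^m)$. This proves the first inequality in (2).

For the second, let $\phi(\ell)=\ell(\ell+d-2)$. From any state $\ell$, the expected increment of $\phi$ is
$$(2u_\ell-1)(2\ell+d-2)+1=d-1.$$
Hence $\mathbb E\phi(L_m)=m(d-1)$, and Jensen's inequality gives $\mathbb EL_m\le\kappa$.

The sequence $u_\ell$ is nonincreasing. Drive two copies of the walk, started at distance two, by the same uniform variables. The lower copy moves up whenever the upper one does, so their distance stays in $\{0,2\}$. Each increment of the martingale $\mathbb E[L_m\mid L_0,\dots,L_t]$ therefore lies, conditionally on the past, in an interval of length two. Hoeffding's lemma gives
$$\mathbb Ee^{\tau L_m}\le e^{\tau\kappa+m\tau^2/2}\qquad(\tau\ge0).\tag{5}$$
Take $R=e^\tau$ with $\tau=(k+1-\kappa)_+/m$. $\square$

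## Appendix B. Constructions

### B.1 Proof of Proposition 1(i)

Put $r=k+1$. Encode the two types as $Y=\pm1$, with mean $t$. Let $\mu$ and $\nu$ be the laws of $t=\cos(\pi J/r)$, with $J$ uniform on the even and on the odd residues modulo $2r$, respectively. Both give mean zero to $T_1,\dots,T_k$, so $\mu\equiv_k\nu$. Moreover, $T_r=1$ under $\mu$ and $T_r=-1$ under $\nu$.

The test $F=T_r(m^{-1}\sum_iY_i)$ takes values in $[-1,1]$. Its conditional mean is a polynomial in $t$, whose $t^r$ term comes only from products with $r$ distinct indices. Thus
$$\mathbb E[F\mid t]=\lambda T_r(t)+(\text{a polynomial of degree at most }k),\qquad\lambda=\prod_{i=0}^{r-1}\Big(1-\frac im\Big).$$
It follows that $A(k,m,2)\ge\lambda$. Finally,
$$-\log\lambda\le m\int_0^{r/m}-\log(1-v)\,dv\le\frac{r^2}{m}.\qquad\square$$

### B.2 From a packing to matched laws

Write $\beta(p,q)=\sum_i\sqrt{p_iq_i}$.

**Lemma 2.** *Let $\mathcal C$ be a finite set of rational policies. Suppose the polynomials of degree at most $k$, restricted to $\mathcal C$, span a space of dimension less than $|\mathcal C|$. Then there are $\mu\equiv_k\nu$ on $\mathcal C$, with rational weights, such that for every $m$,*
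$$1-\operatorname{TV}(P_\mu^m,P_\nu^m)\le\max_{p\in\mathcal C}\sum_{q\in\mathcal C\setminus\{p\}}\beta(p,q)^m.$$

*Proof.* Some nonzero rational vector indexed by $\mathcal C$ annihilates these polynomials, including the constants. Its normalized positive and negative parts are laws $\mu\equiv_k\nu$ with disjoint supports. Then
$$1-\operatorname{TV}\le\sum_a\sqrt{P_\mu^m(a)P_\nu^m(a)}\le\sum_{p\ne q}\sqrt{\mu(p)\nu(q)}\,\beta(p,q)^m.$$
Use $\sqrt{\mu(p)\nu(q)}\le(\mu(p)+\nu(q))/2$ and the symmetry of $\beta$. $\square$

### B.3 Proof of Proposition 1(ii)

For $\theta\in[0,1]^B$, let the policy $p_\theta$ choose a uniform coin $i\in[B]$ and report $i$ together with a Bernoulli$(\theta_i)$ outcome. Two Bernoulli laws whose means differ by $h$ have $\beta\le\sqrt{1-h^2}\le1-h^2/2$. Therefore
$$\beta(p_\theta,p_{\theta'})\le\exp\big(-\|\theta-\theta'\|^2/(2B)\big).$$

Set $\delta=B/(23k)$ and $\rho=\delta\sqrt B$. Choose a maximal set $\mathcal C$ of rational points of the cube with pairwise distances at least $\rho$. This set is finite, and its closed $\rho$-balls cover the cube. Each ball has volume at most $(\delta\sqrt{2\pi e})^B$. Since $23>2e\sqrt{2\pi e}$ and $B\le k$,
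$$|\mathcal C|>(2ek/B)^B\ge\binom{k+B}{B}.$$
The last quantity is the dimension of the polynomials of degree at most $k$ in $\theta$. Since $p_\theta$ is affine in $\theta$, Lemma 2 applies.

Fix a point of $\mathcal C$ and an integer $j\ge1$. By comparing volumes, at most $(2j+3)^B\le5^{jB}$ points of $\mathcal C$ lie at distance in $[j\rho,(j+1)\rho)$ from it. With $\alpha=m\delta^2/2$, Lemma 2 gives
$$1-\operatorname{TV}\le\sum_{j\ge1}5^{jB}e^{-j^2\alpha}\le\sum_{j\ge1}(5^Be^{-\alpha})^j.$$
The hypothesis on $m$ says that $\alpha\ge5B$. Hence $5^Be^{-\alpha}\le\frac12e^{-\alpha/2}$, and the sum is at most $e^{-\alpha/2}=\exp(-mB^2/(2116k^2))$. $\square$

### B.4 Proof of Proposition 1(iii)

Put $q=s^2$ and $N=s^2k$. For $y\in[q]^N$, let $p_y$ be uniform on $\{(i,y_i):i\in[N]\}$. There are $Nq=s^4k$ types, and $\beta(p_y,p_{y'})$ is the fraction of positions at which $y$ and $y'$ agree.

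The fraction of words that agree with a given word in at least $sk$ positions is at most
$$\binom N{sk}q^{-sk}\le(e/s)^{sk}\le s^{-sk/2}\le s^{-5k}.$$
Greedy selection therefore gives $s^{5k}$ words with pairwise $\beta\le1/s$. The polynomials of degree at most $k$ have dimension at most
$$\binom{s^4k+k}{k}\le\big(e(s^4+1)\big)^k<s^{5k}.$$
Lemma 2 gives $1-\operatorname{TV}\le s^{5k-m}\le s^{-m/2}$. $\square$

### B.5 Proof of Proposition 3

Take $m=k+1$ and let $R\to\infty$ in (2). The limit is $\mathbb P(L_{k+1}=k+1)=\prod_{\ell=1}^ku_\ell$. The exponential bound follows from $u_\ell\le e^{-\ell/(2k+d)}$.

The lower bound is trivial for $d<4$. Otherwise choose a prime $q\in[\sqrt d/2,\sqrt d]$. Let $f$ be a uniform polynomial over $\mathbb F_q$ of degree less than $k$. Under $\mu$, the policy is uniform on the graph of $f(x)$. Under $\nu$, it is uniform on the graph of $x^k+f(x)$.

Under both laws, the values at any $k$ or fewer distinct positions are independent and uniform. Thus $\mu\equiv_k\nu$. The values at $k+1$ distinct positions reveal the coefficient of $x^k$. The $k+1$ sampled positions fail to be distinct with probability at most $\binom{k+1}2/q\le k(k+1)/\sqrt d$. $\square$

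## Appendix C. Overlap and the boundary

### C.1 Proof of Proposition 2

Let $(p,p')$ be any coupling of $\mu\equiv_k\nu$. Convexity of total variation, the inequality $1-\operatorname{TV}\ge\beta^2/2$, and Jensen's inequality give
$$1-\operatorname{TV}(P_\mu^m,P_\nu^m)\ge\tfrac12\mathbb E\,\beta(p,p')^{2m}\ge\tfrac12\big(\mathbb E\,\beta(p,p')\big)^{2m}.$$
We construct one coupling for each term in the maximum.

**Coupling through $k$ examples.** Draw a word from the common law $P_\mu^k=P_\nu^k$, and then draw $p$ and $p'$ from the two posteriors. Let $N_i$ count type $i$ in the word. Since $\mathbb E[N_i^2\mid p]=kp_i+k(k-1)p_i^2$,
$$\mathbb E\sum_{i:N_i>0}\frac{N_i^2}{p_i}\le k(k+d),$$
and the same holds for $p'$. By Cauchy–Schwarz and the arithmetic–geometric mean inequality,
$$k^2=\Big(\mathbb E\sum_iN_i\Big)^2\le\mathbb E\beta(p,p')\cdot\mathbb E\sum_{i:N_i>0}\frac{N_i^2}{\sqrt{p_ip_i'}}\le k(k+d)\,\mathbb E\beta(p,p').$$

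**Coupling through a polynomial kernel.** We may assume $d\le k$, since otherwise the second term is negative. Let $t$ be a coordinate of a uniform point on the sphere, and put $g_\ell=G_\ell/(\mathbb EG_\ell(t)^2)^{1/2}$. By (F1), multiplication by $t$ is tridiagonal in this orthonormal basis. Its diagonal is zero, and its off-diagonal entries are $\gamma_\ell=\sqrt{u_\ell(1-u_{\ell+1})}$. For $\ell\ge k/2$,
$$4\gamma_\ell^2\ge4u_{\ell+1}(1-u_{\ell+1})=1-\Big(\frac{d-2}{2\ell+d}\Big)^2\ge1-\frac{d^2}{k^2},$$
and hence $2\gamma_\ell\ge1-d^2/k^2$.

Let $r=\lfloor k/2\rfloor+1$ and $v=\sum_{j=1}^rc_jg_{\lceil k/2\rceil+j-1}$, where $c$ is the unit vector proportional to $(\sin\frac{\pi j}{r+1})_{j=1}^r$. Then $\deg v\le k$, $\mathbb Ev(t)^2=1$, and $\sum_jc_jc_{j+1}=\cos\frac\pi{r+1}$. Thus
$$\mathbb E[t\,v(t)^2]\ge\Big(1-\frac{d^2}{k^2}\Big)\cos\frac\pi{r+1}\ge1-\frac{d^2+2\pi^2}{k^2}\ge1-\frac{6d^2}{k^2}.$$

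Given $p$, draw $Y$ with density $v(\sqrt p\cdot y)^2$ relative to the uniform law on the sphere, and set $W=(|Y_1|,\dots,|Y_d|)$. Then
$$\mathbb E\|\sqrt p-W\|^2\le\mathbb E\|\sqrt p-Y\|^2\le12d^2/k^2.$$
The conditional density of $W$ is a sum over all coordinate sign changes. It is therefore even in every $\sqrt{p_i}$, which makes it a polynomial of degree at most $k$ in $p$. So $W$ has the same law under $\mu$ and $\nu$. Couple $p$ and $p'$ through a common $W$. This gives
$$1-\mathbb E\beta(p,p')=\tfrac12\mathbb E\|\sqrt p-\sqrt{p'}\|^2\le24d^2/k^2.\qquad\square$$

### C.2 Proof of Theorem 1

In (a), we have $\kappa\le k/2$, so Theorem 2 gives the upper bound. Proposition 1(i) gives the lower bound.

For (b), write $x=d^2/k^2$. Considering $d\le k$ and $d>k$ separately shows that
$$(k+k^2/d)\log(1+x)\ge\min\{k,d\}/2.\tag{6}$$

We first bound $1-A$ from below. If $d\le k/7$, then $1-24x\ge e^{-48x}\ge(1+x)^{-96}$. If $d>k/7$, then $1+d/k\le1+7x\le(1+x)^7$. In either case, Proposition 2 gives $1-A\ge\frac12(1+x)^{-192m}$. By (6), the factor $\frac12$ can be absorbed into the exponent.

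We next bound $1-A$ from above. If $d<10^4k$, apply Proposition 1(ii) with $B=\min\{k,\lfloor d/2\rfloor\}$. This choice satisfies
$$k^2/B\le3(k+k^2/d),\qquad B^2/k^2\ge10^{-8}\log(1+x).$$
If $d\ge10^4k$, apply Proposition 1(iii) with $s=\lfloor(d/k)^{1/4}\rfloor$, for which $1+x\le s^9$. This proves (b).

Finally, $A=0$ for $m\le k$, and $A\le e^{-d/2}<1/2$ for $m\le k^2/(4d)$. By (b) and (6), $A>1/2$ once $m$ exceeds a large enough constant multiple of $k+k^2/d$. $\square$

### C.3 Proof of Corollary 1

The order $k=m$ suffices. By Theorem 2, so does $k=\lfloor\sqrt{m(d-1)}+\sqrt{2m\log(1/\varepsilon)}\rfloor$.

Conversely, suppose $A(k,m,d)\le\varepsilon\le1/2$. Then $k\ge1$, because unconstrained laws can give distance one. The last step of C.2 gives $m=O(k+k^2/d)$, so $k=\Omega(\min\{m,\sqrt{md}\})$. By Proposition 1(i), either $k\ge m$ or $k\ge\frac12\sqrt{m\log(1/\varepsilon)}$. The two lower bounds combine to give the claim. $\square$

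## Appendix D. Other sampling rules

### D.1 Proof of Theorem 3

Transcript probabilities are polynomials of degree at most $m$ in the policy. This settles the case $m\le k$.

**Fixed allocations.** Suppose a test reads $n_s$ examples from context $s$, with $\sum_sn_s\le2m$. Repeat the argument of A.2 with the products $\prod_sQ_{a_s}(zp_s)$, where $a_s\in[d]^{n_s}$ and an empty word contributes $1$. By (1), (5) and Cauchy–Schwarz, their total modulus on $|z|=e^\tau$ is
$$\prod_s\mathbb Ee^{\tau L_{n_s}}\le\exp\big(\tau\sqrt{2mD}+m\tau^2\big).$$
The two laws of these examples are therefore within total variation distance
$$\varepsilon_0=\exp\Big(-\frac{(k+1-\sqrt{2mD})_+^2}{4m}\Big).$$

**Adaptive allocations.** Given the policy, generate an independent tape of examples for each context, and let the protocol read each tape in order. Let $c_s$ be its number of queries to context $s$. Put $b=\lceil m/S\rceil$, and call $(\lfloor c_s/b\rfloor)_s$ the *pattern*. Its entries sum to at most $S$, so there are at most $\binom{2S}S\le4^S$ patterns.

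For an attainable pattern $j$, set $n_s=bj_s+b-1$. Then $\sum_sn_s\le m+S(b-1)\le2m$. Let $F$ be a $[-1,1]$-valued test of the transcript. The variable $F\cdot\mathbf 1\{\text{pattern}=j\}$ depends only on the protocol's random seed and the first $n_s$ entries of each tape, because a request for a later entry rules out pattern $j$.

Average over the seed and apply the fixed-allocation bound. The expectations of this variable under the two policy laws differ by at most $2\varepsilon_0$. Summing over patterns gives $A_S\le4^S\varepsilon_0$. If $m\le k^2/(64D)$, then
$$\varepsilon_0\le e^{-k^2/(16m)},\qquad4^S\le e^{2D}\le e^{k^2/(32m)},$$
which proves the upper bound.

**Separation.** Put $h=\min\{k,\lfloor d/2\rfloor\}$, $S'=\min\{S,\lfloor k/h\rfloor\}$ and $B=hS'$. Then $\min\{k,D\}/2\le B\le k$. Place $h$ of the coins from B.3 in each of $S'$ contexts, and fix the policy in the other contexts. This policy is affine in $\theta$, so its moments still match.

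A query to a uniform choice among the $S'$ contexts returns a draw from $p_\theta$. The assumed budget is at least $5290k^2/B$. Proposition 1(ii) therefore gives $1-A_S\le e^{-5B/2}\le e^{-\min\{k,D\}}$. $\square$

### D.2 Proof of Theorem 4

**From polynomials to populations.** An exchangeable sequence is a uniform ordering of a population with a random count vector $N$. For a polynomial $f$ of degree at most $n$, define $Uf$ by
$$\widetilde f(y):=\Big(\sum_iy_i\Big)^nf\Big(\frac y{\sum_iy_i}\Big)=\sum_{|N|=n}(Uf)(N)\binom nN\prod_iy_i^{N_i}.$$
The map $U$ is linear and depends only on the values of $f$ on the hyperplane $\sum_ip_i=1$. For $f=p^a$, the value $(Uf)(N)$ is the probability that a uniform ordering begins with the word $a$. Hence $Uf$ has the same mean under both laws whenever $\deg f\le k$.

Take $f_z$ from (4), and let $g(z)$ be half the difference between the two means of $Uf_z$. Then $g$ vanishes to order $k+1$ at zero, and $g(1)$ is half the difference between the two means of $F$. It remains to bound $Uf_z$ on the circle $|z|=e^\tau$, for $\tau\ge0$.

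**Growth at complex policies.** Use the conjugate exponents $r=2n/(n-m)$ and $s=2n/(n+m)$. For complex $p$ with $\sum_ip_i=1$, write $\|p\|_1=\cosh\sigma$ with $\sigma\ge0$.

By (F4), $G_\ell(\cosh\sigma)$ is a moment generating function in $\sigma$. Jensen's inequality therefore gives $G_\ell(\cosh\sigma)^s\le G_\ell(\cosh s\sigma)$. Integrating $\tanh s\sigma\le s\tanh\sigma$ gives $\cosh s\sigma\le(\cosh\sigma)^{s^2}$. Now use (1), Hölder's inequality, the identity $\mathbb EG_{L_m}(t)=t^m$, and (5):
$$|f_z(p)|\le(\mathbb Ee^{r\tau L_m})^{1/r}(\cosh s\sigma)^{m/s}\le M\|p\|_1^{sm},\qquad M=e^{\tau\kappa+rm\tau^2/2}.\tag{7}$$

**Extracting a coefficient.** Fix $N$, and set $q=N/n$ and $j=\lfloor(n-m)/4\rfloor\ge1$. Let $y$ be obtained from $q$ by multiplying its coordinates by independent uniform complex phases, and put $\omega=\sum_iy_i$. We have $|\omega|\le1$ and
$$n-sm=\frac{n(n-m)}{n+m}\ge2j.$$
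Since $\|y/\omega\|_1=1/|\omega|$, inequality (7) gives $|\widetilde f_z(y)|\le M|\omega|^{2j}$. This extends to $\omega=0$ by continuity.

Write $\operatorname{Mult}_j$ for the law of the counts of $j$ draws from $q$. Take the Fourier coefficient of $\widetilde f_z(y)$ at $N$, and apply Parseval's identity to $\omega^j$:
$$|Uf_z(N)|\operatorname{Mult}_n(N)\le M\,\mathbb E|\omega|^{2j}=M\sum_K\operatorname{Mult}_j(K)^2\le M\max_K\operatorname{Mult}_j(K).$$

In terms of Poisson probabilities, $\operatorname{Mult}_j(K)=\prod_i\operatorname{Poi}_{jq_i}(K_i)/\operatorname{Poi}_j(j)$, and likewise for $n$. We use the bound $\max_t\operatorname{Poi}_\lambda(t)\le(2e\lambda)^{-1/2}$ (Barbour et al., 1992, Proposition A.2.7). We also use Stirling's bounds $(e^2t)^{-1/2}\le\operatorname{Poi}_t(t)\le(2\pi t)^{-1/2}$ for integers $t\ge1$. Since $(n-m)/7\le j\le n/4$,
$$\frac{\max_K\operatorname{Mult}_j(K)}{\operatorname{Mult}_n(N)}\le e\sqrt{\frac j{2\pi n}}\prod_{i:N_i>0}\sqrt{\frac{en}{2j}}\le\Big(\frac{10n}{n-m}\Big)^{d/2}.$$

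The maximum principle now gives
$$|g(1)|\le\Big(\frac{10n}{n-m}\Big)^{d/2}\exp\big(-\tau(k+1-\kappa)+rm\tau^2/2\big).$$
Taking $\tau=(k+1-\kappa)_+/(rm)$ and the supremum over $F$ proves the main bound.

For the last assertion, the distance is zero if $m\le k$. Otherwise $k<m\le k^2/(100d)$ forces $m>200$, so $m\le n/2$ implies $m\le n-4$. In this range $\kappa\le k/10$, and the main bound is at most
$$20^{d/2}e^{-k^2/(10m)}\le e^{-k^2/(12m)}.\qquad\square$$
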